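# The Price of Certifying Robust Memorization with ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network can be robust on a dataset without any easy way to prove it. The usual remedy is to look for another network whose robustness follows from a Lipschitz bound or from a verifier. In this paper, we determine how much of the robust budget this remedy costs when the new network may have any architecture and any polynomial size. For the $L_\infty$ and $L_2$ norms on $\mathbb R^n$, the cost is essentially a factor $\sqrt n$. First, assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, we show that there are datasets which a small network robustly memorizes with budget $\mu$, but which no polynomially larger network memorizes with Lipschitz constant $n^{1/2-\epsilon}/\mu$. Second, we prove the same lower bound for every efficient method of certification. Finally, we show that Lipschitz constant $4\sqrt n/\mu$ is always attainable at polynomial size, and that the complexity assumption is necessary. For a general $L_p$ norm, the exponent is $\max\{1/2,1/p\}$.

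## 1 Introduction

A network $\mathcal F$ is a *robust memorization* of $\mathcal D=\{(x_i,y_i)\}_{i=1}^N\subset\mathbb R^n\times\{-1,1\}$ with budget $\mu$ if it has sign $y_i$ on the ball of radius $\mu$ around each $x_i$. A common way to guarantee this is to control the Lipschitz constant. Yu, Gao & Zhang (2024) call $\mathcal F$ a *robust memorization via Lipschitz* if $\mathcal F(x_i)=y_i$ and $\mathrm{Lip}(\mathcal F)\le1/\mu$. For the $L_\infty$ norm, they achieved both properties at every feasible budget with $O(Nn\log n)$ parameters. They also found that the second property is more demanding at depth 2, where it can force the width to grow by a factor of order $n$.

When the depth is free, the two properties are often regarded as interchangeable. The signed distance to the decision boundary of a robust classifier is 1-Lipschitz, and networks can approximate it. But this argument ignores size, and the datasets of most interest are those on which a network much smaller than the dataset is robust. We ask three questions about such datasets. In this section, the norm is $L_\infty$ or $L_2$.

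**Question Q1**: If a small network is a robust memorization of $\mathcal D$, is some moderately larger network a robust memorization of $\mathcal D$ via Lipschitz, with a comparable budget?

The answer is negative, although the new network only has to fit the samples.

**Theorem 1.1** (Informal). *Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, there are datasets of size $N$ that a network of size $N^\epsilon$ robustly memorizes with budget $\mu$, such that every memorization with Lipschitz constant at most $n^{1/2-\epsilon}/\mu$ and parameter values at most $2^N$ has (number of parameters) $\times$ (depth) $>N^{1-\epsilon}$.*

Thus, at moderate depth, a Lipschitz network can do little better than storing the samples one by one.

**Question Q2**: Can another kind of certificate avoid this loss? Candidates include local Lipschitz bounds, convex relaxations and randomized smoothing, each applied to a model designed for it.

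**Theorem 1.2** (Informal). *On the same datasets, every classifier that, together with a sound certification procedure, has circuit size at most $N^{1-\epsilon}$ has certified accuracy at most $1/2+\epsilon$ at budget $\mu/n^{1/2-\epsilon}$.*

The NP-hardness of verification says that some robust networks are hard to certify. Theorem 1.2 gives datasets on which small robust networks exist and all of them are hard to certify.

**Question Q3**: Is $\sqrt n$ the right factor, and is a complexity assumption needed?

**Theorem 1.3** (Informal). *Every robust memorization with budget $\mu$ can be replaced by a polynomially larger robust memorization via Lipschitz with budget $\mu/(4\sqrt n)$. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, the new budget can be $\mu/(1+\epsilon)$.*

The first construction is based on randomized smoothing. So, in the worst case, smoothing is optimal among all efficient certified defenses up to a factor $n^\epsilon$.

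## 2 Related Work

**Robust memorization.** Parameter and width bounds for arbitrary datasets were given by Li et al. (2022), Yu et al. (2024), Egosi et al. (2025) and Kim et al. (2025). Bubeck & Sellke (2021) bounded the size of Lipschitz interpolators of noisy data. The closest results to ours are Propositions 5.4 and 5.5 of Yu et al., which compare the two notions of robust memorization at depth 2.

**Certified robustness.** Béthune et al. (2022) used signed distance functions to show that the Lipschitz constraint does not restrict which classifiers can be represented. Baader et al. (2020) proved universal approximation by networks certifiable with interval arithmetic. Neither result gives polynomial size. Wang et al. (2022) showed that such interval approximations of a given function are hard to construct, and Zhang et al. (2022) found limitations of networks with norm-bounded layers. Randomized smoothing was developed by Lecuyer et al. (2019), Cohen et al. (2019) and Salman et al. (2019). Its loss of $\sqrt n$ for $L_\infty$ was studied by Blum et al. (2020) and Kumar et al. (2020), whose bounds apply to smoothing only.

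**Computational complexity.** Verifying a given network is hard (Katz et al., 2017), even after its parameters are perturbed (Soltanalian, 2026). Bubeck et al. (2018) and Degwekar et al. (2019) gave tasks for which an efficient robust classifier is hard to learn or does not exist. In our setting, it exists and is known.

Our reduction uses power sums of polynomial evaluations. We recall this idea from OpenAI's 2026 proof of polynomial-factor hardness for the closest vector problem; see also Hair & Sahai (2026), Kudria & Luo (2026) and arXiv:2612.12869. We claim no novelty for the size of the distance gap, which is the subject of that line of work. What our argument needs in addition is an efficient decoder for all unsatisfiable instances. We give a self-contained construction, using the encoding of Parvaresh & Vardy (2005) and error locators in the manner of Pellikaan (1992).

## 3 Preliminaries

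We consider layered feedforward networks with activation $\sigma=\mathrm{ReLU}$. The number of layers is $\mathrm{depth}(\mathcal F)$, and the number of non-zero parameters is $\mathrm{para}(\mathcal F)$. If the parameters are rational, the *size* of $\mathcal F$ is the number of bits in its description.

Fix $p\in[1,\infty]$ and put
$$\kappa=\max\{1/2,1/p\}.$$
Let $\mathrm{Lip}_p$ be the Lipschitz constant for the $L_p$ norm, and let $\Gamma_m=\{0,\frac1m,\dots,1\}^n$. A dataset is a list of $N$ samples in $[0,1]^n\times\{-1,1\}$ in which both labels occur. Samples may repeat.

**Definition 3.1.** $\mathcal F$ is a **robust memorization** of $\mathcal D$ with budget $\mu$ if $y_i\mathcal F(x)>0$ whenever $\|x-x_i\|_p\le\mu$. It is a **robust memorization via Lipschitz** with budget $\mu$ if $\mathcal F(x_i)=y_i$ for all $i$ and $\mathrm{Lip}_p(\mathcal F)\le1/\mu$.

**Definition 3.2.** A **certifier** with budget $r$ on $\Gamma_m$ is a function $V:\Gamma_m\to\{-1,0,1\}$ such that $V(x)=1$ and $V(x')=-1$ imply $\|x-x'\|_p>2r$. Its **certified accuracy** on $\mathcal D$ is the fraction of samples with $V(x_i)=y_i$.

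Any classifier with a sound verifier gives a certifier: output the predicted label if it is verified on the ball of radius $r$, and output 0 otherwise.

We use two standard facts.

**(F1)** A network of polynomial size simulates a Boolean circuit exactly on Boolean inputs, because $a\wedge b=\sigma(a+b-1)$ and $\neg a=1-a$. Conversely, a rational network can be evaluated on $\Gamma_m$ by a circuit of size polynomial in $n$, $m$ and the size of the network.

**(F2)** For a fixed architecture with $P$ parameters and depth $L$, the signs of ReLU networks with real parameters have VC dimension $O(PL\log P)$ (Bartlett et al., 2019).

## 4 Lower Bounds for Certified Robust Memorization

In this section, we state the main theorem and the coding result behind it. Theorems 1.1 and 1.2 follow from Theorem 4.1 by taking $C$ large.

### 4.1 Small Robust Networks Cannot Be Replaced by Small Certified Ones

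**Theorem 4.1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and let $0<\epsilon<1/2$. There is a constant $C_0$ such that, for every integer $C\ge2/\epsilon$ and infinitely many $n$, there are a dataset $\mathcal D\subset\Gamma_{2n}\times\{-1,1\}$ of size $N=n^C$ and a budget $\mu\ge1/(4n)$ with the following properties.*

**(1)** *A network of size at most $n^{C_0}$ is a robust memorization of $\mathcal D$ with budget $\mu$.*

**(2)** *Let $\mathcal F$ be any network with real parameters of absolute value at most $2^N$ such that*
$$\mathrm{para}(\mathcal F)\cdot\mathrm{depth}(\mathcal F)\le N^{1-\epsilon}\quad\text{and}\quad\mathrm{Lip}_p(\mathcal F)\le n^{\kappa-\epsilon}/\mu.$$
*Then $y_i\mathcal F(x_i)\ge1$ for at most $(1/2+\epsilon)N$ samples.*

**(3)** *Every certifier on $\Gamma_{2n}$ with budget $\mu/n^{\kappa-\epsilon}$ and circuit size at most $N^{1-\epsilon}$ has certified accuracy at most $1/2+\epsilon$ on $\mathcal D$.*

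**Proof Sketch.** We attach a code with labeled codewords to each 3-CNF formula. If the formula is unsatisfiable, the label can be decoded from nearly $n$ errors. These codewords supply the samples, and the decoder supplies the robust network. If the formula is satisfiable, its codewords come in very close pairs with opposite labels. They are not samples, but a certifier must still be sound on them. Hence a certifier that succeeds on the samples distinguishes the two kinds of formula. The full proof is in Appendix B.4. ∎

*Remark* 4.2. Part (2) covers all networks with at most $N^{(1-\epsilon)/2}$ parameters, whatever their depth, since a non-constant network has a non-zero parameter in every layer. For $p=\infty$, the exponent of $N$ in (2) is optimal. The function $\max_i(y_i-\|x-x_i\|_\infty/\mu)$ memorizes $\mathcal D$ and is $1/\mu$-Lipschitz, and it can be computed with $O(Nn)$ parameters and depth $O(\log Nn)$.

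*Remark* 4.3. If $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$, part (3) also holds when $V^{-1}(1)$ and $V^{-1}(-1)$ are recognized by nondeterministic circuits. In this case, even an unlimited search for short proofs of robustness does not help.

### 4.2 Codes That Are Decodable for Unsatisfiable Formulae

We describe a 3-CNF formula $\varphi$ on $\ell$ variables by $8\binom\ell3$ bits, one for each possible clause. The Hamming weight of $e$ is $|e|$.

**Proposition 4.4.** *Fix $\delta>0$. For every sufficiently large $\ell$, there are a power of two $n$ with $\ell^4\le n\le\mathrm{poly}(\ell)$, positive integers $k\le n^\delta$ and $K\in[n^{1-\delta},n]$, a linear map $\chi:\mathbb F_2^n\to\mathbb F_2$, and nonempty affine subspaces $\mathcal C_\varphi\subset\mathbb F_2^n$ with the following properties.*

**(1)** *A circuit of size $\mathrm{poly}(n)$ maps $\varphi$ and random bits to a uniform element of $\mathcal C_\varphi$.*

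**(2)** *If $\varphi$ is satisfiable, then some $e$ satisfies $|e|\le k$, $\chi(e)=1$ and $\mathcal C_\varphi+e=\mathcal C_\varphi$.*

**(3)** *One circuit $\mathrm{Dec}$ of size $\mathrm{poly}(n)$ satisfies $\mathrm{Dec}(c+e)=\chi(c)$ for all unsatisfiable $\varphi$, all $c\in\mathcal C_\varphi$ and all $|e|\le K$.*

**Proof Sketch.** An inner code stores a long sequence over a large finite field. A geometric sequence has a codeword of very small weight, and $K$ errors change the decoded sequence only by a solution of a short linear recurrence. An outer code imposes linear checks on several such sequences. Any non-zero solution of the checks that obeys a short recurrence yields a satisfying assignment. So, for unsatisfiable formulae, the checks determine the error, and linear algebra finds it. The full proof is in Appendices B.1–B.3. ∎

## 5 Matching Constructions via Lipschitz

In this section, we show that neither the exponent nor the assumption of Theorem 4.1 can be improved. Theorem 1.3 follows from Theorems 5.1 and 5.2.

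### 5.1 An Unconditional Construction

**Theorem 5.1.** *If a network of size $S$ is a robust memorization of $\mathcal D$ with budget $\mu$, then a network of size $\mathrm{poly}(n,S,1/\mu)$ is a robust memorization of $\mathcal D$ via Lipschitz with budget $\mu/(4n^\kappa)$.*

**Proof Sketch.** Averaging the classifier over noise gives a function with the required Lipschitz constant. A finite average approximates its values but not its slopes, so a further step is needed. We compute approximate tangent planes on the cells of $n+1$ shifted grids, lower each plane slightly near the cell walls, and take the maximum. The transitions between cells never attain this maximum. The full proof is in Appendices C.1 and C.2. ∎

### 5.2 The Complexity Assumption Is Necessary

**Theorem 5.2.** *If $\mathrm{NP}\subseteq\mathrm{P/poly}$ and $0<\epsilon<1$, then Theorem 5.1 holds with budget $\mu/(1+\epsilon)$ and size $\mathrm{poly}(n,S,1/\mu,1/\epsilon)$.*

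The proof is in Appendix C.3. The size does not depend on $N$. Therefore, the conclusion of Theorem 4.1 is *equivalent* to $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

## 6 Conclusion

We have compared robust memorization with certified robust memorization for unrestricted architectures. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the worst-case loss of budget at polynomial size lies between $n^{\kappa-\epsilon}$ and $4n^\kappa$. This holds for Lipschitz bounds and for arbitrary efficient certifiers.

**Problems for further study.** Our datasets are worst-case constructions, and the robust network in Theorem 4.1 is deep. The loss may be smaller when that network has depth 2, or when the data have additional structure. We also do not know whether the factor $n^\epsilon$ or the bound $2^N$ on parameter values can be removed.

## A Preliminary Results about Linear Recurrences

Let $\mathbb L$ be the field with $2^d$ elements. For a sequence $s=(s(j))_{j\ge0}$ over $\mathbb L$, define
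$$(\mathsf Ss)(j)=s(j+1),\qquad(\mathsf Ds)(j)=s(2j).$$
A non-zero polynomial $A$ *annihilates* $s$ if $A(\mathsf S)s=0$. We use the convention $0^0=1$ and the following elementary properties.

**(A1)** If $A$ annihilates $s$ and the first $\deg A$ terms of $s$ vanish, then $s=0$.

**(A2)** A non-zero $A\in\mathbb L[Y]$ divides a polynomial in $\mathbb F_2[Y]$ of degree $d\deg A$, namely the product of its Galois conjugates.

**(A3)** For $A\in\mathbb F_2[Y]$, we have $A(\mathsf S)\mathsf D=\mathsf DA(\mathsf S)^2$, since $\mathsf S\mathsf D=\mathsf D\mathsf S^2$ and $A(Y^2)=A(Y)^2$. In particular, if $A$ annihilates $s$, it annihilates $\mathsf Ds$.

**(A4)** If a squarefree $A$ annihilates $s$, then $s$ is a linear combination of the sequences $(\omega^j)_{j\ge0}$, where $\omega$ runs over the roots of $A$ in the algebraic closure $\overline{\mathbb L}$. These sequences are linearly independent.

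## B Proofs for Section 4

In B.1–B.3, $\ell$ is sufficiently large, and
$$t=\max\{7,\lceil5/\delta\rceil\},\qquad h=\ell^t,\qquad T=\lfloor h^t/2\rfloor,\qquad K=\ell^{t^2-8}.$$
Let $q$ be the least power of two with $q\ge3th\ell$. Let $\mathbb L=\mathbb F_q(\theta)$ be an extension of degree $\ell$, so that $d=\ell\log_2q\le\ell^2$. Descriptions of these fields are built into our circuits. Since $t$ is constant, $h^t$ and $q^t$ are polynomial in $\ell$.

### B.1 The Inner Code

**Lemma B.1.** *There are a binary linear code $\mathcal I$ of length $q^{t+1}$ and an $\mathbb F_2$-linear map $\psi:\mathcal I\to\mathbb L^T$ with the following properties.*

**(1)** *For each $\omega\in\mathbb L$, some $c_\omega\in\mathcal I$ of weight $q$ has $\psi(c_\omega)=(\omega^j)_{j<T}$.*

**(2)** *Given $c+e$ with $c\in\mathcal I$ and $|e|\le K$, a polynomial-size circuit outputs $\psi(c)+\eta$. Here $\eta$ consists of the first $T$ terms of a sequence with an annihilator of degree at most $2K$.*

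*Proof.* By Lagrange interpolation, there are $\pi_b\in\mathbb L$ for $b\in\mathbb F_q$ such that $\sum_b\pi_bQ(b)=Q(\theta)$ whenever $\deg Q<q$. Index the coordinates by $(b,w)\in\mathbb F_q\times\mathbb F_q^t$. For a binary word $c$ and $f\in\mathbb L[W_1,\dots,W_t]$, put
$$\langle c,f\rangle=\sum_{b,w}c(b,w)\,\pi_b\,f(w).$$

Let $\nu(\alpha)=\sum_{r=1}^t\alpha_rh^{r-1}$. Call a linear functional *$m$-consistent* if its value at $W^\alpha$, for $\alpha\in\{0,\dots,m(h-1)\}^t$, depends only on $\nu(\alpha)$. For $0\le j<h^t$, let $W^{[j]}$ be the monomial whose exponents are the base-$h$ digits of $j$. Define
$$\mathcal I=\{c:\langle c,\cdot\rangle\text{ is 3-consistent}\},\qquad s_c(j)=\langle c,W^{[j]}\rangle,\qquad\psi(c)=(s_c(j))_{j<T}.$$

For (1), choose polynomials $Q_r$ over $\mathbb F_q$ of degree less than $\ell$ with $Q_r(\theta)=\omega^{h^{r-1}}$. Let $c_\omega$ be the indicator of $\{(b,Q_1(b),\dots,Q_t(b)):b\in\mathbb F_q\}$. If all $\alpha_r\le3(h-1)$, then $\prod_rQ_r^{\alpha_r}$ has degree less than $q$. Hence $\langle c_\omega,W^\alpha\rangle=\omega^{\nu(\alpha)}$, which proves (1).

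For (2), the circuit solves two linear systems.

**Step 1.** Find a non-zero $g=\sum_{i=0}^Kg_iW^{[i]}$ such that $f\mapsto\langle c+e,gf\rangle$ is 2-consistent.

The functional $f\mapsto\langle c,gf\rangle$ is always 2-consistent, because $c\in\mathcal I$. So the condition says exactly that $f\mapsto\langle e,gf\rangle$ is 2-consistent. Since $|e|\le K$, some non-zero $g'=\sum_{i=0}^Kg'_iW^{[i]}$ vanishes at every $w$ occurring in the support of $e$. This $g'$ is a solution, although the circuit may find a different one.

For the solution $g$ that is found, put $\zeta(j)=\langle e,gW^{[j]}\rangle$. Consistency gives, for $j<h^t-K$,
$$\sum_ig'_i\zeta(i+j)=\langle e,gg'W^{[j]}\rangle=0,\tag{1}$$
$$\langle c+e,gW^{[j]}\rangle=\sum_ig_is_c(i+j)+\zeta(j).\tag{2}$$

**Step 2.** Find $\tilde s\in\mathbb L^{h^t}$ with $\sum_ig_i\tilde s(i+j)=\langle c+e,gW^{[j]}\rangle$ for all $j<h^t-K$, and output its first $T$ terms.

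This system can be solved recursively using the last non-zero $g_i$. Put $\eta=\tilde s-s_c$ and $A(Y)=(\sum g_iY^i)(\sum g'_iY^i)\ne0$. By (1) and (2), $(A(\mathsf S)\eta)(j)=0$ for $j<h^t-2K$. Since $T\le h^t-2K$, the first $T$ terms of $\eta$ extend to a sequence annihilated by $A$. ∎

### B.2 The Outer Code

Let $\mathcal M$ be the set of monomials of degree at most 3 in $X_1,\dots,X_\ell$. Let $\mathcal E_\varphi$ consist of the polynomials $X_a^2-X_a$ and, for each clause, the product of three affine factors that indicates its violation. The common zeros of $\mathcal E_\varphi$ over $\overline{\mathbb L}$ are exactly the satisfying assignments.

Choose $\gamma_1,\dots,\gamma_\ell\in\mathbb L$ linearly independent over $\mathbb F_2$, and put
$$\Lambda_i=\sum_{a=1}^\ell\gamma_a^{2^i}X_a,\qquad i\in\mathbb Z/d\mathbb Z.$$
The forms $\Lambda_0,\dots,\Lambda_{\ell-1}$ are linearly independent. Otherwise, a non-zero polynomial $\sum_{i<\ell}b_iY^{2^i}$ would vanish on all $2^\ell$ elements of the $\mathbb F_2$-span of the $\gamma_a$.

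An *array* $s$ consists of one sequence $s_{i,u}$ over $\mathbb L$ for each $i\in\mathbb Z/d\mathbb Z$ and $u\in\mathcal M$. There are $J=d|\mathcal M|\le\ell^5$ such sequences. We extend $s_{i,u}$ linearly to all polynomials $u$ of degree at most 3. The *checks* of $s$ are the following sequences:

(c1) $s_{i,f}$, for $f\in\mathcal E_\varphi$;

(c2) $\mathsf Ss_{i,u}-s_{i,\Lambda_iu}$, for $u\in\mathcal M$ of degree at most 2;

(c3) $s_{i+1,u}-\mathsf Ds_{i,u}$, for $u\in\mathcal M$.

The first $T$ terms of an array determine the first $T'=\lfloor T/2\rfloor$ terms of each check. An array of length $T$ is *valid* if all these terms vanish.

**Lemma B.2.** *Let $\varphi$ be unsatisfiable and let $G\in\mathbb F_2[Y]$. Let $s$ be an infinite array in which every sequence has an annihilator. If its checks (c1) and (c2) vanish, and $s_{i+1,u}=\mathsf DG(\mathsf S)s_{i,u}$ for all $i,u$, then $s=0$.*

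*Proof.* By (A2), there are a squarefree $A\in\mathbb F_2[Y]$ and $r\ge1$ such that $A^r$ annihilates the whole array. Take $r$ minimal. By (A3),
$$A(\mathsf S)^{\lceil r/2\rceil}s_{i+1,u}=\mathsf DG(\mathsf S)A(\mathsf S)^{2\lceil r/2\rceil}s_{i,u}=0.$$
The index $i$ is cyclic, so $A^{\lceil r/2\rceil}$ annihilates the whole array. Hence $r=1$.

By (A4), $s_{i,u}(j)=\sum_\omega m_{i,\omega}(u)\omega^j$, where $\omega$ runs over the roots of $A$. We regard each $m_{i,\omega}$ as a linear functional on polynomials of degree at most 3 over $\overline{\mathbb L}$. Squaring permutes the roots of $A$. Comparing coefficients gives, for $f\in\mathcal E_\varphi$ and $\deg u\le2$,
$$m_{i,\omega}(f)=0,\qquad m_{i,\omega}((\Lambda_i-\omega)u)=0,\qquad m_{i+1,\omega^2}=G(\omega)m_{i,\omega}.$$

Suppose that one of these functionals, say $m$, is non-zero. Applying the third identity backwards shows that, for every $i$, $m$ is a scalar multiple of some $m_{i,\omega_i}$. Thus $m((\Lambda_i-\omega_i)u)=0$ for all $i$ and $\deg u\le2$.

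The $\Lambda_i$ span all linear forms. So there is $\xi\in\overline{\mathbb L}^\ell$ with $m(X_au)=\xi_am(u)$ for all $a$ and $\deg u\le2$. By induction on the degree, $m(u)=m(1)u(\xi)$ for $\deg u\le3$. Then $m(1)\ne0$, and $\xi$ is a common zero of $\mathcal E_\varphi$. This contradicts unsatisfiability. ∎

**Lemma B.3.** *Let $\varphi$ be unsatisfiable and let $s$ be valid. Let $\eta$ be an infinite array in which every sequence has an annihilator of degree at most $2K$. A polynomial-size circuit recovers $s$ from $\varphi$ and the length-$T$ array $\tilde s=s+\eta$.*

*Proof.* Put $K_1=2KJd$. Then $2K_1\le4\ell^{t^2-1}\le T'$. By (A2), some $A\in\mathbb F_2[Y]$ of degree at most $K_1$ annihilates all of $\eta$. By (A3), it annihilates every check of $\eta$. These checks agree with those of $\tilde s$ in their first $T'$ terms. The circuit again solves two linear systems.

**Step 1.** Find a non-zero $G\in\mathbb F_2[Y]$ of degree at most $K_1$ such that the first $K_1$ terms of $G(\mathsf S)z$ vanish for every check $z$ of $\tilde s$.

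The polynomial $A$ is a solution. By (A1), any solution $G$ annihilates all the infinite checks of $\eta$. Therefore $\eta'=G(\mathsf S)\eta$ has vanishing checks (c1) and (c2), and (A3) gives
$$\eta'_{i+1,u}=G(\mathsf S)\mathsf D\eta_{i,u}=\mathsf DG(\mathsf S)\eta'_{i,u}.$$
By Lemma B.2, $\eta'=0$. That is, $G$ annihilates $\eta$.

**Step 2.** Find an array $\eta^*$ annihilated by $G$ such that $\tilde s-\eta^*$ is valid, and output $\tilde s-\eta^*$.

The unknowns are the first $\deg G$ terms of each sequence, and $\eta$ is a solution. For any solution, the checks of $\eta-\eta^*$ are annihilated by $G$ and begin with $T'$ zeros. They vanish by (A1). Lemma B.2, applied with the constant polynomial 1, gives $\eta^*=\eta$. ∎

### B.3 Proof of Proposition 4.4

*Proof.* A word in $\mathcal C_\varphi$ has three parts:

- the description of $\varphi$, with each bit repeated $2K+1$ times;
- $J$ words $c_{i,u}\in\mathcal I$ such that the array $(\psi(c_{i,u}))$ is valid for $\varphi$;
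- zeros, up to length $n$, the least power of two with $n\ge\ell^{t^2+3t}$.

The first two parts have length $O(\ell^{t^2+2t+6})$, so they fit. Put $k=Jq$. Then $k\le\ell^{2t}\le n^\delta$ and $K\ge n^{1-5/t}\ge n^{1-\delta}$.

Fix an $\mathbb F_2$-linear map $\mathbb L\to\mathbb F_2$ sending 1 to 1. Let $\chi(c)$ be its value at $\langle c_{0,1},1\rangle$. For a codeword, this field element is the first term of the sequence with $i=0$ and $u=1$.

Property (1) follows by Gaussian elimination over $\mathbb F_2$.

For (2), let $\xi\in\{0,1\}^\ell$ satisfy $\varphi$ and put $\omega=\Lambda_0(\xi)$. Then $\Lambda_i(\xi)=\omega^{2^i}$, so all checks of the array $s_{i,u}(j)=u(\xi)\omega^{2^ij}$ vanish. Let $e$ have blocks $u(\xi)c_{\omega^{2^i}}$ in the second part and zeros elsewhere. It has weight at most $Jq$, translation by it preserves $\mathcal C_\varphi$, and $\chi(e)=1$.

For (3), recover $\varphi$ by majority votes and apply Lemma B.1(2) to each block. Lemma B.3 then recovers the array, which determines $\chi(c)$. ∎

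### B.4 Proof of Theorem 4.1

*Proof.* Apply Proposition 4.4 with $\delta=\epsilon/3$.

**Step 1. Embedding the code.** Let $H$ be the Sylvester–Hadamard matrix, which is symmetric, has entries $\pm1$, and satisfies $H^2=nI$. Its use here follows Dinur (2002). Put $U=I$ if $p\le2$, and $U=H/n$ if $p>2$. Define
$$v(c)=((-1)^{c_j})_{j=1}^n,\qquad x(c)=\tfrac12(\mathbf 1+Uv(c))\in\Gamma_{2n},\qquad y(c)=(-1)^{\chi(c)}.$$
Let $\mathcal X$ be the set of all $(x(c),y(c))$ with $c\in\mathcal C_\varphi$ and $\varphi$ unsatisfiable. Then $|\mathcal X|\le2^n$. Put
$$(\mu,\rho)=\begin{cases}(K^{1/p}/4,\ k),&p\le2,\\(n^{1/p-1}\sqrt K/4,\ n^{1/p-1}k),&p>2.\end{cases}$$
In both cases, $\mu\ge1/(4n)$ and $\rho\le4\mu n^{2\delta-\kappa}$. For large $n$, it follows that
$$\rho\le\tfrac14\mu n^{\epsilon-\kappa}.\tag{3}$$
The triangle inequality over the columns of $U$ gives
$$\|x(c+e)-x(c)\|_p\le\rho\qquad\text{if }|e|\le k.\tag{4}$$

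Now let $\|x-x(c)\|_p\le\mu$ and $z=U^{-1}(2x-\mathbf 1)$. If $p\le2$, then $\|z-v(c)\|_p\le K^{1/p}/2$. If $p>2$, then $\|z-v(c)\|_2\le2n^{1-1/p}\mu=\sqrt K/2$. In both cases, at most $K$ coordinates of $z-v(c)$ have absolute value at least $1/2$. Call these coordinates *bad*.

**Step 2. The robust network.** Divide $[-1/2,1/2]$ into $2K+1$ equal intervals. For each interval, apply to every coordinate of $z$ the ramp that is 1 to the left of the interval, 0 to its right, and affine on it. Feed the result to a network simulating $(-1)^{\mathrm{Dec}}$, and clip the output to $[-1,1]$. Add the $2K+1$ outputs.

Only bad coordinates can lie in the interior of an interval. So at least $K+1$ intervals produce a Boolean word, and this word is within Hamming distance $K$ of $c$. For $(x(c),y(c))\in\mathcal X$, these intervals all contribute $y(c)$, and the sum has sign $y(c)$. The network has size at most $n^{C_0}$, with $C_0$ independent of $C$. This proves (1) for every dataset drawn from $\mathcal X$.

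**Step 3. Counting the competitors.** Let $\mathcal F$ be as in (2). On $[0,1]^n$, its output is $2^{O(N^2)}$-Lipschitz in its parameters. Rounding the non-zero parameters to $O(N^2)$ bits gives a network $\tilde{\mathcal F}$ with $|\tilde{\mathcal F}-\mathcal F|\le1/4$ on the cube.

For $y=\pm1$, set $V(x)=y$ if $y\tilde{\mathcal F}(x)>1/2$. Set $V(x)=0$ elsewhere. Then $y\mathcal F(x)\ge1$ implies $V(x)=y$. If $V(x)=1$ and $V(x')=-1$, then $\mathcal F(x)-\mathcal F(x')>1/2$, and so $\|x-x'\|_p>2\rho$ by (3). Thus $V$ is a certifier with budget $\rho$. By (F1), it has circuit size $\mathrm{poly}(N)$.

Let $\mathcal V$ consist of these certifiers on $\Gamma_{2n}$ and of those in part (3) of the theorem, which also have budget $\rho$. After unused neurons are deleted, there are $\exp(O(N^{1-\epsilon}\log N))$ possible network architectures, and the same bound holds for the circuits in part (3). By (F2) and Sauer's lemma, each architecture gives at most $|\Gamma_{2n}|^{O(N^{1-\epsilon}\log N)}$ functions $V$. Since $n\le N^{\epsilon/2}$,
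$$\log|\mathcal V|=O(nN^{1-\epsilon}\log^2N)=o(N).$$

It remains to show that, for infinitely many $\ell$, some list of $N$ samples from $\mathcal X$ gives every $V\in\mathcal V$ certified accuracy at most $1/2+\epsilon$. Such a list contains both labels, because $\mathcal V$ contains the constants. Suppose that no such list exists for all large $\ell$.

**Step 4. One certifier for all of $\mathcal X$.** We use the sampling argument of Lipton & Young (1994). For every distribution on $\mathcal X$, some $V\in\mathcal V$ has $\Pr[V(x)=y]\ge1/2+\epsilon/2$. Otherwise, by Hoeffding's inequality, $N$ independent samples would form the required list with probability at least $1-|\mathcal V|e^{-\epsilon^2N/2}>0$.

By the minimax theorem, there is a distribution on $\mathcal V$ under which $\Pr[V(x)=y]\ge1/2+\epsilon/2$ for each $(x,y)\in\mathcal X$. Hoeffding's inequality and a union bound over $\mathcal X$ give $O(n/\epsilon^2)$ members of $\mathcal V$ such that, at every point of $\mathcal X$, more than half of them output the correct label.

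Let $V^*(x)=y$ if more than half of these members output $y\in\{-1,1\}$, and let $V^*(x)=0$ otherwise. Two strict majorities have a common member, so $V^*$ is a certifier with budget $\rho$. It has circuit size $\mathrm{poly}(\ell)$ and is correct on all of $\mathcal X$.

**Step 5. Deciding satisfiability.** Given $\varphi$, draw $n$ independent uniform words $c\in\mathcal C_\varphi$. Accept if $V^*(x(c))=y(c)$ for all of them. An unsatisfiable formula is always accepted.

For a satisfiable formula, Proposition 4.4(2) splits $\mathcal C_\varphi$ into pairs $\{c,c+e\}$ with opposite labels. By (4), $V^*$ is correct on at most one member of each pair. So the acceptance probability is at most $2^{-n}$.

There are fewer than $2^n$ formulae. Hence, as in Adleman (1978), one choice of the random bits works for all of them. This gives polynomial-size circuits for 3-SAT, a contradiction.

Steps 4 and 5 combine the tests $V(x)=y$ only by majorities and conjunctions. With nondeterministic circuits, they therefore give $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, which proves Remark 4.3. ∎

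## C Proofs for Section 5

Since both labels occur, $\mu\le n^{1/p}$. For $0<a\le1$, let $\xi\in\mathbb R^n$ have independent coordinates with density $\phi(u)=a^{-1}\cos^2(\pi u/(2a))$ on $[-a,a]$. Direct integration gives
$$\int|\phi'|=\frac2a,\qquad\int|\phi''|=\frac{2\pi}{a^2},\qquad\int\frac{(\phi')^2}{\phi}=\frac{\pi^2}{a^2}.$$

For a bounded measurable $g$, write $g_a(x)=\mathbb E\,g(x+\xi)$. Its second partial derivatives are at most $7\|g\|_\infty/a^2$ in absolute value. Also,
$$\partial_vg_a(x)=-\mathbb E\Big[g(x+\xi)\sum_jv_j\frac{\phi'(\xi_j)}{\phi(\xi_j)}\Big].$$
The summands are independent and have mean zero. The Cauchy–Schwarz inequality gives $|\partial_vg_a|\le(\pi/a)\|g\|_\infty\|v\|_2$, and hence
$$\mathrm{Lip}_p(g_a)\le\frac\pi a\,n^{\kappa-1/p}\,\|g\|_\infty.\tag{5}$$
Let $[x]_m\in\Gamma_m$ be obtained by rounding each coordinate of $x\in\mathbb R^n$ to a nearest grid value.

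### C.1 A Lemma

The proof below uses the classical covering of space by $n+1$ families of separated cubes.

**Lemma C.1.** *Let $g:\mathbb R^n\to[-1,1]$ be such that a circuit of size $S$ computes $g(x)$ from $[x]_m$, and let $0<\eta\le1/2$. There is a network $\mathcal F$ of size $\mathrm{poly}(n,m,S,1/a,1/\eta)$ with $|\mathcal F-g_a|\le\eta$ on $[0,1]^n$ and $\mathrm{Lip}_p(\mathcal F)\le\mathrm{Lip}_p(g_a)+\eta$.*

*Proof.* We may assume that $1/\eta$ is an integer. Put $\Delta=1/\lceil100n^3/(\eta a^2)\rceil$ and $\tau=\Delta/(8(n+1))$. For $k=0,\dots,n$, consider the grid with walls at $\Delta(\mathbb Z+\frac k{n+1})$ in each coordinate. Let $\rho_k(x)$ be the distance from $x$ to the nearest wall of this grid. It is 1-Lipschitz, and a polynomial-size network computes it on the cube.

Each coordinate is at distance less than $4\tau$ from the walls of at most one grid. Therefore
$$\max_k\rho_k(x)\ge4\tau.\tag{6}$$

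**Step 1. Tangent planes.** At a cell center $z$, the value $g_a(z)$ is an average of values of $g$. Each $\partial_jg_a(z)$ is $2/a$ times an average of signed values of $g$, with the $j$-th noise coordinate drawn from the density $a|\phi'|/2$.

At most $(n+1)(2+1/\Delta)^n$ cells meet the cube. By Hoeffding's inequality and a union bound, a fixed polynomial number of noise samples estimates all these quantities within $\eta\tau/(10n)$. For a fixed sample $\xi$, the point $[z+\xi]_m$ is obtained by a small lookup table in each coordinate. So a polynomial-size circuit computes the estimates from $z$.

The Taylor remainder on a cell is at most $n^2\Delta^2/a^2<\eta\tau/4$. The estimates thus define an affine function $A_z$ with
$$|A_z-g_a|<\eta\tau/2\ \text{ on the cell},\qquad\mathrm{Lip}_p(A_z)\le\mathrm{Lip}_p(g_a)+\eta/2.$$

**Step 2. Evaluation away from the walls.** If $\rho_k(x)\ge\tau$, ramps of width $\tau$ compare the coordinates of $x$ with all walls exactly. This gives the center $z$ of the cell containing $x$ and, by (F1), the bits of the coefficients of $A_z$. The product of a bit $b$ and a number $u\in[0,1]$ is $\sigma(u+b-1)$. Hence there is a polynomial-size network $\mathcal A_k$ with $\mathcal A_k(x)=A_z(x)$ whenever $x\in[0,1]^n$ and $\rho_k(x)\ge\tau$.

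**Step 3. Combining the grids.** On the cube, define
$$\mathcal F_k=\min\Big\{\mathcal A_k+\frac\eta2\rho_k,\ \frac{6\rho_k}\tau-9\Big\},\qquad\mathcal F=\max_k\mathcal F_k.$$
If $\rho_k\ge2\tau$, the second term of the minimum is at least 3, so $\mathcal F_k=\mathcal A_k+\eta\rho_k/2$. By (6), $\mathcal F>g_a+\frac32\eta\tau$ everywhere on the cube.

If $\tau\le\rho_k\le2\tau$, then $\mathcal F_k<g_a+\frac32\eta\tau$. If $\rho_k<\tau$, then $\mathcal F_k<-3$. So only indices with $\rho_k(x)>2\tau$ attain the maximum at $x$.

It follows that $|\mathcal F-g_a|\le\eta\tau/2+\eta\Delta/4\le\eta$. By continuity, $\mathcal F$ is locally a maximum of functions $A_z+\eta\rho_k/2$, each with Lipschitz constant at most $\mathrm{Lip}_p(g_a)+\eta$. Since the cube is convex, this bound holds on the whole cube. Clipping the input coordinates to $[0,1]$ extends it to $\mathbb R^n$. ∎

### C.2 Proof of Theorem 5.1

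*Proof.* Let $\mathcal G$ be the given network. Put $a=0.9\mu n^{-1/p}$ and $m=\lceil10n/\mu\rceil$. Let $g(x)=1$ if $\mathcal G([x]_m)>0$, and $g(x)=-1$ otherwise.

For every sample, $\|[x_i+\xi]_m-x_i\|_p\le n^{1/p}(a+\frac1{2m})<\mu$. Hence $g_a(x_i)=y_i$. By (5), $\mathrm{Lip}_p(g_a)\le3.5n^\kappa/\mu$.

Apply Lemma C.1 with $\eta=0.01$, divide the output by $0.99$, and clip it to $[-1,1]$. The resulting network memorizes $\mathcal D$. Since $n^\kappa/\mu\ge1$, its Lipschitz constant is at most $(3.51/0.99)n^\kappa/\mu<4n^\kappa/\mu$. ∎

### C.3 Proof of Theorem 5.2

*Proof.* Let $\mathcal G$ be the given network. Put $\gamma=1/\lceil20/\epsilon\rceil$ and $m_0=\lceil n/(\gamma\mu)\rceil$. Let $\Gamma^+=\{z\in\Gamma_{m_0}:\mathcal G(z)>0\}$ and $\Gamma^-=\Gamma_{m_0}\setminus\Gamma^+$. On the cube, define
$$d_\pm(x)=\min\{\mu,\mathrm{dist}_p(x,\Gamma^\pm)\},\qquad f=\frac{\sigma(d_--\gamma\mu)-\sigma(d_+-\gamma\mu)}{(1-\gamma)\mu}.$$
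Extend $f$ to $\mathbb R^n$ by clipping the input.

Since $\min\{d_+,d_-\}\le\gamma\mu$, the two terms of the numerator are never both positive. Each is 1-Lipschitz, and any segment on which $f$ changes sign contains a point where both vanish. Hence $\mathrm{Lip}_p(f)\le1/((1-\gamma)\mu)$. The robustness of $\mathcal G$ gives $f(x_i)=y_i$.

On a grid of inverse polynomial mesh, $d_\pm$ can be approximated to any inverse polynomial accuracy by binary search. Each query asks for a point of $\Gamma^\pm$ whose approximate distance from $x$ is below a threshold. This is an instance of circuit satisfiability, so by assumption it is answered by a polynomial-size circuit.

Put $a=\gamma\mu/n$. For a sufficiently large polynomial $m$, we obtain a function $g$ as in Lemma C.1 with $\|g-f\|_\infty\le\gamma a/(\pi n^2)$. Applying (5) to $g-f$ and using $\mu\le n$, we get
$$\mathrm{Lip}_p(g_a)\le\mathrm{Lip}_p(f)+\frac\gamma\mu\le\frac{1+3\gamma}\mu.$$
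Since $\|\xi\|_p\le\gamma\mu$, we also have $y_ig_a(x_i)\ge1-3\gamma$.

Apply Lemma C.1 with $\eta=\gamma/n$, divide the output by $1-4\gamma$, and clip it to $[-1,1]$. The resulting network memorizes $\mathcal D$, and its Lipschitz constant is at most
$$\frac{1+4\gamma}{(1-4\gamma)\mu}\le\frac{1+\epsilon}\mu.\qquad∎$$
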